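# The Price of a Fixed Kernel: Sharp Rates for Generative Deconvolution and Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be fitted to noisy data by minimizing the convolutional maximum mean discrepancy (convMMD). For a latent density of Sobolev smoothness $\beta>d/2$ on $[0,1]^d$, ordinary-smooth noise of order $\gamma$, and a fixed kernel of order $\nu>d$, Vashistha, Sarkar and Farahi proved the $L_2$ rate $N^{-\beta/(2\beta+2\gamma+\nu)}$. The classical rate has $d$ in place of $\nu$. We prove matching lower bounds for noise with full support. When $d\ge4$, the slower rate is a worst-case lower bound for **every** model class of densities on the cube that approximates the targets to within $O(N^{-1/2})$ in convMMD. If that error is $o(N^{-1/2})$, each faster rate fails at some fixed density. For the minimizer over a Sobolev ball of densities, the worst-case bound holds in every dimension, provided $2\gamma+\nu>d+2$. By contrast, a penalized fit with the same kernel attains the classical rate once signed functions are allowed. For Laplace noise, we also determine the exact worst-case rate of the empirical Bayes denoiser built on the Sobolev-ball minimizer. It is polynomially faster than the bound of those authors.

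## 1 Introduction

Scientific measurements often have the form $\widetilde X=X+U$, where $X$ is the quantity of interest and $U$ is noise with a known law. Deconvolution estimates the density of $X$, and denoising estimates the value behind each measurement. For a $\beta$-smooth density and noise whose characteristic function decays like $|t|^{-\gamma}$, Fourier methods attain the classical rate $N^{-\beta/(2\beta+2\gamma+d)}$; see [3] for $d=1$.

Vashistha, Sarkar and Farahi [1], building on [2], take a simulation-based approach. They add noise to draws from a generative model and match the result to the data in MMD [4]. Their $L_2$ guarantee replaces $d$ by the decay exponent $\nu>d$ of the kernel's Fourier transform. They interpret the difference as the cost of keeping the kernel fixed, but prove only an upper bound.

Linear theory suggests that the difference should be an artifact of the proof. A penalized MMD fit over all Sobolev functions is Tikhonov regularization in a Hilbert scale [5], and its rate does not depend on $\nu$ (Proposition 3.5). Kent and Ruppert [6] analyze a related linear deconvolution estimator.

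Existing negative results do not decide the matter. Gerber, Jiang, Polyanskiy and Sun [7] obtain an analogous upper bound for minimum energy distance estimation without noise, and show that the underlying comparison inequality is tight. Fixed-kernel MMD tests are also known to be suboptimal [8]. These results exhibit distinct densities that are close in MMD, but do not show that the minimizer selects a bad one. Least squares can be suboptimal over particular constraint sets [9], which leaves open that a better model class would remove the loss.

We show that the loss is real, and that it comes from requiring the fit to be a probability density. Noise carries observations into regions where the latent density is almost zero. With probability bounded away from zero, such a region shows a deficit of order $N^{-1/2}$. A signed fit absorbs the deficit through a smooth negative dip. A probability density has to rearrange the little mass present there, and for suitable targets this destroys fine structure that the data could have resolved.

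Our main contributions concern ordinary-smooth noise with full support. Theorem 3.1 gives the lower bound for all sufficiently accurate model classes when $d\ge4$, and for most parameters when $d=3$. Theorem 3.2 treats Sobolev-constrained classes in every dimension when $2\gamma+\nu>d+2$. Theorem 3.4 strengthens Theorem 3.1 to a fixed target when approximation and optimization errors are negligible. Theorem 3.6 gives the exact denoising rate for Sobolev-bounded fits under Laplace-type noise.

## 2 Method

We recall the procedure of [1] and fix notation.

### 2.1 Problem Setup

Let $\mathcal X=[0,1]^d$. Write $\phi_f$ for the Fourier transform of $f$, put $\langle t\rangle=(1+|t|^2)^{1/2}$, and define
$$\|f\|_{H^\tau}^2=(2\pi)^{-d}\int\langle t\rangle^{2\tau}|\phi_f(t)|^2\,dt .$$
Let $\mathcal F(B)$ be the set of probability densities supported in $\mathcal X$ with $\|p\|_{H^\beta}\le B$. The target class is $\mathcal F=\mathcal F(B_0)$. We observe $N$ independent draws $\widetilde X_i$ from $\widetilde p=p*m$, where $p\in\mathcal F$.

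The noise density $m$ and kernel $k$ satisfy $|\phi_m|\asymp\langle t\rangle^{-\gamma}$ and $\phi_k\asymp\langle t\rangle^{-\nu}$. Throughout,
$$s=\gamma+\nu/2,\qquad \epsilon=N^{-1/2},\qquad r_N=N^{-1/(2\beta+2\gamma+\nu)} .$$
Thus $r_N^{\beta+s}=\epsilon$, and the rate in [1, Theorem 3.6, Case A] is $r_N^\beta$.

### 2.2 convMMD Estimation

By definition, $\operatorname{convMMD}(p,q)=\operatorname{MMD}_k(p*m,q*m)$. The estimator $\widehat q_N$ minimizes
$$L_N(q)=\operatorname{MMD}_k^2\Big(\frac1N\sum_{i=1}^N\delta_{\widetilde X_i},\ q*m\Big)$$
over a model class of probability densities. We also allow a small penalty and a small optimization error (Assumption A.4).

### 2.3 Empirical Bayes Denoising

A prior $q$ gives the posterior mean $\widehat x_q(y)=\int x\,m(y-x)q(x)\,dx/(q*m)(y)$. On a fixed compact set $\mathcal K\supseteq\mathcal X$, its excess risk is
$$R(q,p)=\int_{\mathcal K}|\widehat x_q(y)-\widehat x_p(y)|^2\,\widetilde p(y)\,dy .$$

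## 3 Theoretical Results

The assumptions are listed in Appendix A, and the proofs are in Appendix C.

### 3.1 Nonparametric Lower Bounds

**Theorem 3.1 (Every model class).** *Let Assumptions A.1–A.4 hold. Suppose there is an integer $j$ with*
$$2\gamma+\nu-d<2j<2\gamma+\nu-1. \tag{J}$$
*Then, for some $c>0$,*
$$\liminf_{N\to\infty}\ \sup_{p\in\mathcal F}\ \mathbb P_p\Big(\|\widehat q_N-p\|_2\ge c\,N^{-\beta/(2\beta+2\gamma+\nu)}\Big)>0. \tag{1}$$
*If $j$ is even, $\widehat q_N$ need not be supported in $\mathcal X$.*

**Remark.** Condition (J) always holds for $d\ge4$. It holds for $d=3$ unless $2\gamma+\nu$ is an odd integer. For $d\ge6$ it holds with an even $j$. The model class need not be convex, compact, or smooth.

For Sobolev-constrained classes there is a second obstruction, present even on the line. The minimizer spends its Sobolev budget on sharpening one small bump, and pays by distorting an oscillation elsewhere.

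**Theorem 3.2 (Every dimension).** *Let Assumptions A.1–A.5 hold with $C_B=B$, as they do when $\widehat q_N$ minimizes $L_N$ over $\mathcal F(B)$ under A.1–A.3. If $2\gamma+\nu>d+2$, then (1) holds, also with $L_1$ in place of $L_2$. If $2\gamma+\nu>d+4$, then $\widehat q_N$ need not be supported in $\mathcal X$.*

Since $\nu>d$, the two inequalities are automatic for $\gamma\ge1$ and $\gamma\ge2$, respectively.

**Corollary 3.3 (Exact risk).** *Assume either the hypotheses of Theorem 3.1 together with A.5, or those of Theorem 3.2. Then*
$$\sup_{p\in\mathcal F}\mathbb E_p\|\widehat q_N-p\|_2^2\asymp N^{-2\beta/(2\beta+2\gamma+\nu)} .$$

The guarantee in [1] is an $O_p$ statement for a fixed density. That form cannot be improved either.

**Theorem 3.4 (A fixed density).** *Let A.1–A.4 and (J) hold, and suppose the estimator is fine in the sense of A.4. There is $\pi_0>0$ such that, for every positive sequence $\eta_N\to0$, some $p\in\mathcal F$ satisfies*
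$$\limsup_{N\to\infty}\mathbb P_p\big(\|\widehat q_N-p\|_2>\eta_Nr_N^\beta\big)\ge\pi_0 .$$

Applying this to $\sqrt{\eta_N}$ gives a density at which the error is not $O_p(\eta_Nr_N^\beta)$.

For contrast, we record a standard Tikhonov calculation in the spirit of [5].

**Proposition 3.5 (Signed fits).** *Assume A.1–A.3, and put $\lambda_N=N^{-(2\beta+2\gamma+\nu)/(2\beta+2\gamma+d)}$. The minimizer $q_N^\pm$ of $L_N(q)+\lambda_N\|q\|_{H^\beta}^2$ over all of $H^\beta(\mathbb R^d)$ satisfies*
$$\sup_{p\in\mathcal F}\mathbb E_p\|q_N^\pm-p\|_2^2=O\big(N^{-2\beta/(2\beta+2\gamma+d)}\big).$$

**Remark.** Minimizing this same criterion over probability densities on $\mathcal X$ gives an estimator satisfying A.4. For $d\ge4$, the constraint therefore costs a power of $N$, although the truth satisfies it.

### 3.2 Empirical Bayes Denoising Rates

The excess risk bound in [1, Theorem 3.7] is $O_p(r_N^{2\beta})$. For Laplace-type noise, the worst-case risk is smaller by exactly the factor $r_N^{2\gamma}$.

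**Theorem 3.6 (Exact denoising rate).** *Assume the hypotheses of Corollary 3.3, with $\widehat q_N$ supported in $\mathcal X$. Let $\phi_m(t)=(1+b^2|t|^2)^{-\gamma/2}$, where $b>0$ and $\gamma$ is a positive even integer. Then*
$$\sup_{p\in\mathcal F}\mathbb E_pR(\widehat q_N,p)\asymp N^{-2(\beta+\gamma)/(2\beta+2\gamma+\nu)} .$$

### 3.3 Model Classes Covered by the Theory

Theorem 3.1 covers any sieve of densities on $\mathcal X$ that meets the approximation assumption of [1] uniformly over the Sobolev ball. The sieve size may be the prescribed $J_N\asymp N^{d/(2\beta)}$ or anything larger. Under (J), changing from truncated Gaussian mixtures to flows or another architecture cannot improve the rate while that assumption holds.

Theorem 3.2 covers sieves that lie in a Sobolev ball and approximate all smaller balls. This is the type of constraint proposed for Gaussian mixtures in [1]. Appendix B gives the verification.

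## 4 Examples

**Laplace noise and the Laplace kernel.** Here $\gamma=2$ and $\nu=d+1$. Theorem 3.2 applies for every $d$, and (J) holds with $j=3$ for $d\ge3$. The table lists exponents of $N^{-1}$. Its last column uses the parameters of the rate experiment in [1], but refers to the worst case and not to the mixture simulated there.

| Quantity | Exponent | $d=1,\ \beta=3/2$ |
|---|---|---|
| Squared $L_2$ risk, Sobolev-ball convMMD (exact) | $2\beta/(2\beta+d+5)$ | $1/3$ |
| Squared $L_2$ risk, signed fit (upper bound) | $2\beta/(2\beta+d+4)$ | $3/8$ |
| Excess denoising risk, Sobolev-ball convMMD (exact) | $(2\beta+4)/(2\beta+d+5)$ | $7/9$ |

For these parameters, the denoising exponent in [1] is $1/3$.

**Laplace noise and Matérn kernels.** As $\nu$ increases, the exact exponent $2\beta/(2\beta+4+\nu)$ of the Sobolev-ball estimator tends to zero. The exponent for the signed fit does not change.

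## 5 Conclusion

Under the stated conditions, the kernel exponent in the convMMD rate belongs to the estimator and cannot be removed by a better analysis. For $d\ge4$, it cannot be removed by a richer class of probability densities either.

**Limitations.** The probabilities in our lower bounds are positive constants that may be small. The unfavorable targets have regions of zero density, so targets bounded away from zero may behave better. We use the full support of the noise, and make no claim about noiseless estimation. When (J) fails, we leave open whether some other sieve improves on the Sobolev ball. We do not treat supersmooth noise, supersmooth kernels, or kernels that depend on $N$ or on the data.

## Appendix A. Assumptions

### Data-Generating Assumptions

**Assumption A.1 (Noise).** The noise is independent of $X$. Its density $m$ has support $\mathbb R^d$, and $|\phi_m(t)|\asymp\langle t\rangle^{-\gamma}$ with $\gamma>0$.

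**Assumption A.2 (Targets).** We have $\beta>d/2$ and $B_0<B$. There is a density $p_0$, compactly supported in $(0,1)^d$, with $\|p_0\|_{H^\beta}<B_0$.

### Model and Method Assumptions

**Assumption A.3 (Kernel).** The kernel is fixed, real, continuous and translation invariant, and $\phi_k(t)\asymp\langle t\rangle^{-\nu}$ with $\nu>d$.

**Assumption A.4 (Approximation and optimization).** The estimator $\widehat q_N$ is measurable and takes values in the square-integrable probability densities on $\mathcal X$. For each $B'<B$ there is a bounded sequence $A_N\ge0$ with the following property. For every $N$ and $p'\in\mathcal F(B')$, some nonrandom probability distribution $q'$ satisfies
$$\operatorname{convMMD}(p',q')\le A_N\epsilon,\qquad L_N(\widehat q_N)\le L_N(q')+A_N^2\epsilon^2\quad\text{for every sample}.$$
We call the estimator *fine* if one can take $A_N\to0$.

**Assumption A.5 (Sobolev bound).** There is a constant $C_B$ with $\|\widehat q_N\|_{H^\beta}\le C_B$.

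## Appendix B. Verification of Model Classes

Let $\widehat q_N$ minimize $L_N+\operatorname{pen}_N$ over a class $\mathcal Q_N$ of square-integrable densities on $\mathcal X$, up to a tolerance $t_N$. The class, penalty and tolerance are nonrandom, and $\operatorname{pen}_N\ge0$. Suppose that, for each $B'<B$,
$$t_N+\sup_{p'\in\mathcal F(B')}\ \inf_{q\in\mathcal Q_N}\{\operatorname{convMMD}^2(p',q)+\operatorname{pen}_N(q)\}=O(1/N).$$
Choosing $q'$ within $N^{-2}$ of the infimum gives A.4. If the right side is $o(1/N)$, the estimator is fine.

In particular, minimization over $\mathcal F(B)$ is fine. So is minimization over all $H^\beta$ densities on $\mathcal X$ with penalty $\lambda_N\|q\|^2_{H^\beta}$, when $\lambda_N=o(1/N)$.

The sieves of [1] have $L_2$ approximation error $O(J^{-\beta/d})$. Since $\operatorname{convMMD}(p,q)\le C\|p-q\|_2$, they satisfy A.4 when this error is uniform over the ball and $J_N\gtrsim N^{d/(2\beta)}$. They are fine if $J_N/N^{d/(2\beta)}\to\infty$. The assumptions of [1] also admit sieves that are fine at the prescribed size, such as nested finite $2^{-J}$-nets of the $L_2$-compact set $\mathcal F(B)$.

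## Appendix C. Proofs

### C.1 Sampling fluctuations

Let $\mathcal H$ be the RKHS of $k$, which is $H^{\nu/2}$ with an equivalent norm. Unmarked norms and inner products refer to $\mathcal H$. Put $Th=k*m*h$. Then
$$\|Th\|^2=(2\pi)^{-d}\int\phi_k|\phi_m|^2|\phi_h|^2\asymp\|h\|_{H^{-s}}^2 ,$$
and $T:H^{-s}\to\mathcal H$ is an isomorphism. By duality, there is an isomorphism $\varphi\mapsto f_\varphi$ from $H^s$ onto $\mathcal H$ with
$$\langle f_\varphi,Th\rangle=\int\varphi h .$$
Integrals denote duality pairings where necessary. When the target is $p$, define
$$v(q)=\frac{T(q-p)}{\epsilon},\qquad Z_N=\frac1\epsilon\Big(\frac1N\sum_ik(\cdot-\widetilde X_i)-Tp\Big).$$
Then $L_N(q)=\epsilon^2\|v(q)-Z_N\|^2$. By the Hilbert space central limit theorem, $Z_N$ converges in law to a centered Gaussian measure $G_p$.

**Lemma C.1.** *The measure $G_p$ charges every open ball. If $p_N\to p$ in $L_1$, then both $G_{p_N}$ and the law of $Z_N$ under $p_N$ converge weakly to $G_p$.*

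*Proof.* The variance of $G_p$ in direction $f$ is $\operatorname{Var}f(\widetilde X)$. If it vanishes, the continuous function $f$ is constant, because $\widetilde p$ has full support. Since $f\in L_2$, we get $f=0$. A nondegenerate Gaussian measure on a separable Hilbert space charges every open ball.

Couple the observations under $p$ and $p'$ maximally and independently. The resulting variables satisfy $\mathbb E\|Z_N-Z_N'\|^2\le2k(0)\|p-p'\|_1$ for every $N$. Both convergence statements follow. ∎

**Lemma C.2.** *Fix $\varphi\in C_c^\infty(\mathbb R^d)$ and $B'<B$. There is $C_0>0$ with the following property. Whenever $p_N\to p_0$ in $L_1$, $p_N'\in\mathcal F(B')$ and $\|p_N'-p_N\|_{H^{-s}}=O(\epsilon)$, there is $C$ such that the event*
$$\int\varphi\,\widehat q_N\le\int\varphi\,p_N'+C_0\epsilon,\qquad\|\widehat q_N-p_N\|_{H^{-s}}\le C\epsilon \tag{2}$$
*has $\mathbb P_{p_N}$-probability bounded away from zero for large $N$.*

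It is essential that $C_0$ does not depend on the two sequences.

*Proof.* Let $A=\sup_NA_N$, and let $q'$ be supplied by A.4 for $p_N'$. Put $\widehat v=v(\widehat q_N)$ and $v'=v(q')$. Then $\|v'\|\le D$ for some constant $D$, and
$$\|\widehat v-Z_N\|^2\le\|v'-Z_N\|^2+A^2. \tag{3}$$
Take $K=(D+1)^2+A^2$. Consider the event that $Z_N=-Kf_\varphi+e$ with $\|e\|<1$. By Lemma C.1, its probability is bounded away from zero for large $N$. On this event, expanding (3) gives
$$2K\langle f_\varphi,\widehat v-v'\rangle\le\|v'-e\|^2-\|\widehat v-e\|^2+A^2\le K .$$
Hence $\int\varphi\widehat q_N\le\int\varphi q'+\epsilon$. The first inequality in (2) follows with $C_0=1+A\|f_\varphi\|$. On the same event, (3) bounds $\|\widehat v\|$, which gives the second. ∎

### C.2 A sparse layer

The construction places many small bumps along a hyperplane at a critical density. The scaling is borrowed from the homogenization of perforated domains [10].

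Take $j$ from (J), and note that $j\ge1$. Put $a=d+2j-2s$, so that $0<a<d-1$. Let $\Pi=[0,1]^{d-1}\times\{0\}$. Fix $\kappa\in(0,1]$. For small $r>0$, set
$$M=\big\lceil(\kappa r^{-a})^{1/(d-1)}\big\rceil,\qquad \Lambda=\Big\{0,\tfrac1M,\dots,\tfrac{M-1}M\Big\}^{d-1}\times\{0\},\qquad S=\bigcup_{z\in\Lambda}\big(z+[0,r]^d\big).$$
As $r\to0$, we have $M\to\infty$ and $Mr\to0$. The cubes are therefore disjoint, and
$$V:=|S|=M^{d-1}r^d\sim\kappa r^{2(s-j)} .$$
For $F\in C_c^\infty((0,1)^d)$, put $F^{[r]}(x)=\sum_{z\in\Lambda}F((x-z)/r)$. Scaling for integer $\tau$, followed by interpolation, gives
$$\|F^{[r]}\|_{H^\tau}\le C_{F,\tau}V^{1/2}r^{-\tau}\qquad(\tau\ge0). \tag{4}$$
The same holds if bounded coefficients are inserted in the sum.

**Lemma C.3.** *For $F\in L_2$ supported in $S$, and for $u\in H^{s-j}$,*
$$\|F\|_{H^{j-s}}\le Cr^{s-j}\|F\|_2,\qquad\|u\|_{L_2(S)}\le Cr^{s-j}\|u\|_{H^{s-j}} .$$

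*Proof.* We have $\langle t\rangle^{2(j-s)}\le|t|^{a-d}$, and the right side is a multiple of the Fourier transform of $|x|^{-a}$. Thus
$$\|F\|^2_{H^{j-s}}\le C\iint\frac{|F(x)F(y)|}{|x-y|^a}\,dx\,dy\le C\|F\|_2^2\,\sup_{x\in S}\int_S\frac{dy}{|x-y|^a}.$$
The cube containing $x$ contributes $O(r^{d-a})$ to the last integral. Since $a<d-1$, the other cubes contribute at most
$$Cr^d\sum_{i\in\mathbb Z^{d-1},\ 0<|i|_\infty\le M}(|i|/M)^{-a}\le Cr^dM^{d-1}=CV .$$
Both contributions are $O(r^{2(s-j)})$. The second inequality is the dual of the first. ∎

**Targets.** Call $(p_0,\varphi)$ a *base pair* if $p_0$ is as in A.2 and $\varphi\in C_c^\infty(\mathbb R^d)$ satisfies
$$\varphi\ge0\text{ on }\mathcal X,\qquad\varphi=0\text{ on }\operatorname{supp}p_0,\qquad\varphi=x_d^j\text{ near }\Pi .$$
Multiplying $x_d^j$ by a cutoff gives such a pair. If $j$ is even, this choice is nonnegative on all of $\mathbb R^d$.

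Fix $\omega,\zeta,\bar\zeta\in C_c^\infty((0,1)^d)$. Here $\omega$ is a probability density, $\zeta$ and $\bar\zeta$ take values in $[0,1]$, $\zeta=1$ on $\operatorname{supp}\omega$, and $\bar\zeta=1$ on $\operatorname{supp}\zeta$. With $r\asymp r_N$ to be specified, define
$$w=r^{\beta+j-s}\zeta^{[r]},\qquad p_N=\Big(1-\int w\Big)p_0+w,\qquad\Phi_N=\varphi\,\bar\zeta^{[r]}=r^j(x_d^j\bar\zeta)^{[r]} .$$
For small $r$, (4) gives, with constants independent of $\kappa$,
$$\|w\|_{H^\beta}\le C\sqrt\kappa,\qquad\|w\|_1\le\|w\|_2\le Cr^\beta,\qquad\|\Phi_N\|_{H^\tau}\le C_\tau\sqrt\kappa\,r^{s-\tau}. \tag{5}$$
Thus $p_N\to p_0$ in $L_1$ and $L_2$. We always choose $\kappa$ so small that $\limsup_{r\to0}\|p_N\|_{H^\beta}<B_0$.

**Perturbations.** For $0\le l\le j$ and smooth $\theta$ on $\Pi$, let
$$g_{l,\theta}=(-1)^l\,\partial_d^l\Big[V^{-1}\sum_{z\in\Lambda}\theta(z)\,\omega\Big(\frac{x-z}r\Big)\Big].$$
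The bracket has $L_2$ norm $O(V^{-1/2})$, so Lemma C.3 shows that it is bounded in $H^{j-s}$. Together with (4) and $V\asymp r^{2(s-j)}$, this gives
$$\|g_{l,\theta}\|_{H^{j-l-s}}\le C,\qquad r^{\beta+s}|g_{l,\theta}|\le Cr^{j-l}w,\qquad r^{\beta+s}\|g_{l,\theta}\|_{H^\beta}\le Cr^{j-l}. \tag{6}$$
These constants may depend on $\kappa$ and $\theta$. Integration by parts gives $\int g_{l,\theta}=0$ for $l\ge1$, and $\int\varphi\,g_{j,1}=j!$.

### C.3 Proof of Theorem 3.1

By (6), there is $\sigma>0$ such that
$$p_N'=p_N-\sigma r^{\beta+s}g_{j,1}$$
belongs to $\mathcal F$ for all small $r$. Take $C_0$ from Lemma C.2 with $B'=B_0$, and choose $r$ by $\sigma r^{\beta+s}=2C_0\epsilon$. Then $r\asymp r_N$, and
$$\|p_N'-p_N\|_{H^{-s}}=O(\epsilon),\qquad\int\varphi\,(p_N'-p_N)\le-2C_0\epsilon .$$

We now use nonnegativity of the estimate. The function $\varphi-\Phi_N$ is nonnegative on the support of $\widehat q_N$ and vanishes on the support of $p_N$. On the event (2), therefore,
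$$\int\Phi_N(\widehat q_N-p_N)\le\int\varphi\,(\widehat q_N-p_N)\le-C_0\epsilon .$$
Put $\psi_N=r^{-s}\Phi_N$ and $h=\widehat q_N-p_N$. With probability bounded away from zero, we have
$$\Big|\int\psi_Nh\Big|\ge cr_N^\beta,\qquad\|h\|_{H^{-s}}\le C\epsilon,\qquad\text{where }\|\psi_N\|_{H^\tau}=O(r_N^{-\tau})\text{ for }\tau\ge0. \tag{7}$$
The Cauchy–Schwarz inequality gives (1). ∎

### C.4 Proof of Theorem 3.2

We treat the two assertions together, using the following choices.

- For estimates supported in $\mathcal X$, take $j=1$, $x_0=0$, $\Gamma=[0,\infty)^d$ and $P(y)=y_1+\dots+y_d$.
- For unrestricted support, take $j=2$, $x_0\in(0,1)^d\setminus\operatorname{supp}p_0$, $\Gamma=\mathbb R^d$ and $P(y)=|y|^2$.

In each case the hypothesis reads $s>j+d/2$. Choose a smooth compactly supported cutoff $0\le\chi\le1$ that equals one near $x_0$ and vanishes on $\operatorname{supp}p_0$. Put $\varphi(x)=P(x-x_0)\chi(x)$.

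**Step 1: a nearly extremal bump.** Write $|f|_\beta^2=(2\pi)^{-d}\int|t|^{2\beta}|\phi_f|^2$, and let
$$I=\inf\Big\{|f|_\beta^2:\ f\text{ a probability measure on }\Gamma,\ \int P\,df\le1\Big\}.$$
The moment bound forces $|\phi_f|\ge1/2$ on a fixed ball, so $0<I<\infty$. With $\vartheta=(2\beta+d)/j$, dilation shows that every probability measure $f$ on $\Gamma$ satisfies
$$\int P\,df\le1+\eta\quad\Longrightarrow\quad|f|_\beta^2\ge(1+\eta)^{-\vartheta}I. \tag{8}$$

Put $E=B^2-\|p_0\|^2_{H^\beta}$. Fix $\delta>0$ with $\|p_0\|_{H^\beta}+2\delta<B_0$, so that $\delta^2<E$. Then fix $\eta>0$ with
$$(1+\eta)^{-1-\vartheta}(E-\delta^2/2)>E-\delta^2. \tag{9}$$

Choose a compactly supported density $f$ on $\Gamma$ with $\int Pf\le1$ and $|f|^2_\beta\le(1+\eta)I$. To obtain one, note that a near-minimizer lies in $H^\beta$; truncate it smoothly, renormalize, and contract slightly. When $j=2$, translate $f$ to have mean zero, which does not increase $\int Pf$. Choose $\mu,D>0$ such that
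$$\mu^2|f|_\beta^2=E-\delta^2/2,\qquad\mu^2D^{-2\beta-d}|f|_\beta^2\le\delta^2 .$$

**Step 2: target and competitor.** Take $C_0$ from Lemma C.2 with $B'=(B^2-\delta^2/4)^{1/2}$. Put $r=r_N$, and define $\rho$ and $\alpha$ by
$$\alpha=\mu\rho^{\beta+d/2},\qquad\alpha\rho^j=C_0\epsilon/\eta .$$
Then $\epsilon/\alpha\to0$. Also $\rho/r\to0$, because $s>j+d/2$. Let $f_\rho(x)=\rho^{-d}f((x-x_0)/\rho)$. Then $\|\alpha f_\rho\|_{H^\beta}\to\mu|f|_\beta$, while $\alpha f_\rho\to0$ in $L_2$ and hence weakly in $H^\beta$.

Choose $\xi\in C_c^\infty(\{p_0>0\})$ with $\|\xi\|_2^2=2\delta^2$, and put
$$\psi_N=r\,\partial_1\big(\xi(x)\sin(x_1/r)\big).$$
This function is uniformly bounded and has integral zero. Its Fourier transform is $rt_1/2$ times a difference of the translates of $\phi_\xi$ by $\pm(1/r,0,\dots,0)$. The rapid decay of $\phi_\xi$ gives $r^\tau\|\psi_N\|_{H^\tau}\to\delta$ for every real $\tau$. Define
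$$p_N=(1-\alpha)p_0+\alpha f_{D\rho}+r^\beta\psi_N,\qquad p_N'=(1-\alpha)p_0+\alpha f_\rho .$$
Since $p_0$ is continuous, both are densities on $\mathcal X$ for large $N$. Moreover $p_N\to p_0$ in $L_2$, and
$$\limsup\|p_N-p_0\|_{H^\beta}\le2\delta,\qquad\|p_N'\|^2_{H^\beta}\to B^2-\delta^2/2 .$$
Thus $p_N\in\mathcal F$ and $p_N'\in\mathcal F(B')$ eventually.

Since $|\phi_f(\rho t)-\phi_f(D\rho t)|\le C(\rho|t|)^j$ and $s>j+d/2$,
$$\|p_N-p_N'\|_{H^{-s}}\le C(\alpha\rho^j+r^{\beta+s})=O(\epsilon).$$
By Lemma C.2, with probability bounded away from zero, $q=\widehat q_N$ satisfies
$$\int\varphi q\le(1+\eta)\alpha\rho^j,\qquad\|q-p_N\|_{H^{-s}}\le C\epsilon,\qquad\|q\|_{H^\beta}\le B. \tag{10}$$

**Step 3: the oscillation cannot be retained.** We claim that, for some $c>0$ and all large $N$, every density $q$ on $x_0+\Gamma$ satisfying (10) has $|\int\psi_N(q-p_N)|\ge cr^\beta$. Otherwise, along a subsequence, there are such densities $q_N$ with
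$$\int\psi_N(q_N-p_N)=o(r^\beta). \tag{11}$$

Put $g_N(y)=\alpha^{-1}\rho^d(\chi q_N)(x_0+\rho y)$, a nonnegative function on $\Gamma$. By (10), its mass is $1+O(\epsilon/\alpha)$ and $\int Pg_N\le1+\eta$. Along a further subsequence, $g_N$ converges weakly to a probability measure $g$ on $\Gamma$ with $\int P\,dg\le1+\eta$. By (8) and (9),
$$\mu^2|g|_\beta^2>E-\delta^2, \tag{12}$$
where the left side may be infinite.

We now use the orthogonality of separated scales, as in profile decompositions [11]. Let $F$ be real, with $\phi_F\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and $|F|_\beta=1$. Define
$$e_1=\frac{p_0}{\|p_0\|_{H^\beta}},\qquad e_2=\frac{(1-\Delta)^{-\beta}\psi_N}{\|\psi_N\|_{H^{-\beta}}},\qquad e_3=\rho^{\beta-d/2}F\Big(\frac{x-x_0}\rho\Big).$$
Their $H^\beta$ norms tend to one. These norms concentrate on the disjoint frequency regions $|t|<1/(2r)$, $1/(2r)\le|t|\le2/r$ and $|t|>2/r$, respectively. The three vectors are therefore asymptotically orthonormal in $H^\beta$. We compute the coefficient of $q_N$ along each.

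First, $q_N$ is bounded in $H^\beta$ and tends to $p_0$ in $H^{-s}$. Hence $\langle q_N,e_1\rangle_{H^\beta}\to\|p_0\|_{H^\beta}$.

Second, $\psi_N$ and $f_{D\rho}$ have disjoint supports, so (11) gives
$$\langle q_N,e_2\rangle_{H^\beta}=(1-\alpha)\langle p_0,e_2\rangle_{H^\beta}+\frac{r^\beta\|\psi_N\|_2^2}{\|\psi_N\|_{H^{-\beta}}}+o(1)\longrightarrow\delta .$$

Third, $W_\rho=(\rho^2-\Delta)^\beta F$ converges to $(-\Delta)^\beta F$ in the Schwartz space, and
$$\langle q_N,e_3\rangle_{H^\beta}=\rho^{-\beta-d/2}\int q_N(x)\,W_\rho\Big(\frac{x-x_0}\rho\Big)dx .$$
The part $(1-\chi)q_N$ has mass at most one and vanishes near $x_0$, so it contributes $o(1)$. The part $\chi q_N$ contributes $\mu\int W_\rho g_N$, which tends to $\mu\int(-\Delta)^\beta F\,dg$.

Bessel's inequality now gives
$$B^2\ge\|p_0\|^2_{H^\beta}+\delta^2+\mu^2\Big(\int(-\Delta)^\beta F\,dg\Big)^2 .$$
By Parseval's formula, the supremum of the last integral over $F$ is $|g|_\beta$. This contradicts (12) and proves the claim.

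Thus (7) holds for these $p_N$ and $\psi_N$. Since $\psi_N$ is bounded in both $L_2$ and $L_\infty$, the $L_2$ and $L_1$ lower bounds follow. ∎

### C.5 Proof of Corollary 3.3

The lower bound follows from (1). The upper bound is the argument of [1], taken in expectation. By A.4, $\|v(\widehat q_N)\|\le2\|Z_N\|+2A_N$, and $\mathbb E\|Z_N\|^2\le k(0)$. So $h=\widehat q_N-p$ satisfies $\mathbb E\|h\|^2_{H^{-s}}\le C\epsilon^2$.

As $h$ is bounded in $H^\beta$, Hölder's inequality and then Jensen's inequality give, for $0\le\tau\le s$,
$$\|h\|_{H^{-\tau}}\le C\|h\|_{H^{-s}}^{(\beta+\tau)/(\beta+s)},\qquad\sup_{p\in\mathcal F}\mathbb E_p\|h\|_{H^{-\tau}}^2\le Cr_N^{2(\beta+\tau)}. \tag{13}$$
Take $\tau=0$. ∎

### C.6 Proof of Theorem 3.4

We superpose infinitely many layers. This requires a failure probability that does not shrink with $\kappa$. We obtain it by projecting onto an approximating cone, a device going back to [12].

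Use Section C.2 with $r=r_N$, so that $r^{\beta+s}=\epsilon$. Let $\lambda_{l,\theta}$ be the distribution $u\mapsto\int_\Pi\theta\,\partial_d^lu$. Riemann sums show that $g_{l,\theta}\to\lambda_{l,\theta}$ as distributions. By (6), the convergence is weak in $H^{-s}$ for $l=j$. By (6) and Rellich's theorem, it is strong in $H^{-s}$ for $l<j$.

Fix a base pair $(p_*,\varphi_*)$, and put
$$\delta=\frac1{6\|T\lambda_{j,1}\|},\qquad\mathcal O=\{y\in\mathcal H:\|y+f_{\varphi_*}\|<\delta\},\qquad\pi_0=\tfrac12G_{p_*}(\mathcal O)>0 .$$
Call a base pair $(p_0,\varphi)$ *good* if $\|f_\varphi-f_{\varphi_*}\|<\delta$ and $G_{p_0}(\mathcal O)>\pi_0$. The pair $(p_*,\varphi_*)$ is good.

**Lemma C.4.** *Let $p_N$ be built from a good pair, with any sufficiently small fixed $\kappa$. For every positive sequence $\eta_N\to0$,*
$$\liminf_{N\to\infty}\mathbb P_{p_N}\big(\|\widehat q_N-p_N\|_2>\eta_Nr^\beta\big)>\pi_0 .$$

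*Proof.* Let $\mathcal C$ be the closure of the convex cone of all $Th$ with
$$h=c\,(q-p_0)+\sum_{l<j}\lambda_{l,\theta_l}-\Big(\int_\Pi\theta_0\Big)p_0. \tag{14}$$
Here $c\ge0$, $q\in H^\beta$ is a density on $\mathcal X$, and the $\theta_l$ are smooth. Fix $y\in\mathcal O$, and let $\bar y$ be its projection onto $\mathcal C$. Then $\langle\bar y-y,\cdot\rangle\ge0$ on $\mathcal C$, and $\langle\bar y-y,\bar y\rangle=0$.

*Densities close to $p_N$ cannot fit $y$ better than $\bar y$.* Write $\bar y-y=f_{u_1}$ with $u_1\in H^s$, and put $u=u_1-\int u_1p_0$. This function is continuous. Varying $q$ in (14) shows that $u\ge0$ on $\mathcal X$. Since $\int up_0=0$, we have $u=0$ on $\operatorname{supp}p_0$.

Varying the $\theta_l$ with both signs shows that the traces of $\partial_d^lu$ on $\Pi$ vanish for $l<j$. Apply the one-dimensional Poincaré inequality $j$ times in each cube, and then Lemma C.3:
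$$\|u\|_{L_2(S)}\le r^j\|\partial_d^ju\|_{L_2(S)}\le Cr^s .$$
Outside $S$, we have $up_N=0$. Hence any density $q$ on $\mathcal X$ with $\|q-p_N\|_2\le\eta_Nr^\beta$ satisfies
$$\langle\bar y-y,v(q)\rangle=\epsilon^{-1}\int u\,(q-p_N)\ge\epsilon^{-1}\int_Su\,(q-p_N)\ge-C\eta_N .$$
Expanding the square about $\bar y$ gives
$$\|v(q)-y\|^2\ge\|\bar y-y\|^2-2C\eta_N. \tag{15}$$

*Some density in $\mathcal F$ fits strictly better.* Each $h$ in (14) has $\int\varphi h=c\int\varphi q\ge0$. So $-f_\varphi$ projects to zero, and $\|\bar y\|\le\|y+f_\varphi\|<2\delta$. Hence $\|\bar y-y-f_{\varphi_*}\|<3\delta$, and
$$\langle\bar y-y,T\lambda_{j,1}\rangle\ge j!-\tfrac12\ge\tfrac12 .$$
For small fixed $\sigma>0$, weak convergence gives
$$\limsup_N\|\bar y-\sigma Tg_{j,1}-y\|^2\le\|\bar y-y\|^2-\sigma+C\sigma^2<\|\bar y-y\|^2 .$$

Choose $h$ in (14) with $Th$ so close to $\bar y$ that the strict inequality survives when $Th$ replaces $\bar y$ on the left. Form $h_N$ from $h$ by replacing $\lambda_{l,\theta_l}$ with $g_{l,\theta_l}$, and $\int_\Pi\theta_0$ with $\int g_{0,\theta_0}$. Then $\int h_N=0$ and $Th_N\to Th$. By (6), for small $\sigma$ and large $N$,
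$$p_N'=p_N+\epsilon\,(h_N-\sigma g_{j,1})\in\mathcal F,\qquad\limsup_N\|v(p_N')-y\|<\|\bar y-y\|. \tag{16}$$

*Comparison.* Assumption A.4 yields
$$\|v(\widehat q_N)-y\|\le\|v(p_N')-y\|+2\|Z_N-y\|+2A_N ,$$
with $A_N\to0$. By (15) and (16), $y$ has an open neighborhood $\mathcal O_y$ such that, for all large $N$, the event $Z_N\in\mathcal O_y$ forces $\|\widehat q_N-p_N\|_2>\eta_Nr^\beta$.

Countably many of these neighborhoods cover $\mathcal O$. Some finite union therefore has $G_{p_0}$-measure greater than $\pi_0$. Lemma C.1 and the portmanteau theorem finish the proof. ∎

We now iterate. If $(p_0,\varphi)$ is good, then $(p_N,\varphi-\Phi_N)$ is again a base pair for large $N$. By (5) and Lemma C.1, it is good when $\kappa$ is small and $N$ is large.

Apply Lemma C.4 repeatedly, with $2\eta_N$ in place of $\eta_N$. This produces densities $p^{(i)}\in\mathcal F$ and sample sizes $N_1<N_2<\cdots$ such that, with $\Delta_i=\eta_{N_i}r_{N_i}^\beta$,
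$$\mathbb P_{p^{(i)}}\big(\|\widehat q_{N_i}-p^{(i)}\|_2>2\Delta_i\big)>\pi_0 .$$
By taking each $N_i$ large enough, we also ensure that
$$\|p^{(i)}-p^{(i-1)}\|_2\le2^{-i}\min_{l<i}\min(\Delta_l,1/N_l)\qquad(i\ge2).$$
The class $\mathcal F$ is closed in $L_2$, so the limit $p$ belongs to it, and
$$\|p-p^{(i)}\|_1\le\|p-p^{(i)}\|_2\le2^{-i}\min(\Delta_i,1/N_i).$$
The laws of $N_i$ observations under $p$ and $p^{(i)}$ are thus within $2^{-i}$ in total variation. Consequently,
$$\mathbb P_p\big(\|\widehat q_{N_i}-p\|_2>\Delta_i\big)>\pi_0-2^{-i}. \qquad∎$$

### C.7 Proof of Proposition 3.5

Let $\widehat\phi_N$ be the empirical characteristic function. Minimizing frequency by frequency gives
$$\phi_{q_N^\pm}=F_N\,\frac{\widehat\phi_N}{\phi_m},\qquad F_N=\frac{\phi_k|\phi_m|^2}{\phi_k|\phi_m|^2+\lambda_N\langle t\rangle^{2\beta}} .$$
Put $\Omega=N^{1/(2\beta+2\gamma+d)}$, so that $\lambda_N=\Omega^{-2\beta-2s}$. Then
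$$F_N\le C\min\{1,(\Omega/\langle t\rangle)^{2\beta+2s}\},\qquad1-F_N\le C(\langle t\rangle/\Omega)^\beta .$$
The squared bias is $O(\Omega^{-2\beta})$. The variance is at most $CN^{-1}\int F_N^2\langle t\rangle^{2\gamma}=O(\Omega^{2\gamma+d}/N)$. Both have the claimed order. ∎

### C.8 Proof of Theorem 3.6

The density $m$ is a Gaussian scale mixture with gamma mixing law. It has all moments and is bounded below on compact sets. By Sobolev embedding, $p$ and $q=\widehat q_N$ are uniformly bounded. Hence $p*m\asymp q*m\asymp1$ on $\mathcal K$.

Put $m_1(u)=u\,m(u)$, $e_q(y)=y-\widehat x_q(y)$ and $h=q-p$. Since $e_q=(q*m_1)/(q*m)$, we have
$$(q*m)(e_q-e_p)=h*m_1-e_p\,(h*m).$$
Therefore
$$R(q,p)\asymp\|h*m_1-e_p\,(h*m)\|^2_{L_2(\mathcal K)}. \tag{17}$$
Moreover, $|\phi_{m_1}|=|\nabla\phi_m|\le C\langle t\rangle^{-\gamma-1}$, and $e_p$ is uniformly bounded on $\mathcal K$. Thus $R(q,p)\le C\|h\|^2_{H^{-\gamma}}$, and (13) gives the upper bound.

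For the lower bound, let $x_*>0$ be the minimum of $x_d$ on $\operatorname{supp}p_0$. The last coordinate of $\widehat x_{p_0}$ is continuous and exceeds $x_*$. It is therefore at least $x_*+2c_1$ on $\mathcal X$, for some $c_1>0$. It follows that $|e_{p_0}|\ge c_1$ on
$$\mathcal U=\{y\in\mathcal X:y_d\le x_*+c_1\}.$$

Take $p_N$ and $\psi_N$ from Section C.3 or C.4. In the first case, $\psi_N$ is supported in $\mathcal U$ for large $N$. In the second, choose $\xi$ supported in the nonempty open set $\{p_0>0\}\cap\{y_d<x_*+c_1\}$, which has the same effect.

In both cases, $p_N$ is bounded in $H^\beta$ and converges to $p_0$ in $L_2$. Since $\beta>d/2$, it converges uniformly. Hence $|e_{p_N}|\ge c_1/2$ on $\mathcal U$ for large $N$.

Work on the event (7). The operator $\mathcal D=(1-b^2\Delta)^{\gamma/2}$ is local, and $\mathcal D(h*m)=h$. Thus
$$cr_N^\beta\le\Big|\int(\mathcal D\psi_N)\,(h*m)\Big|\le Cr_N^{-\gamma}\|h*m\|_{L_2(\mathcal U)} .$$
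On the other hand, $\gamma+\tfrac12<s$, so the first inequality in (13) gives
$$\|h*m_1\|_2\le C\|h\|_{H^{-\gamma-1/2}}\le Cr_N^{\beta+\gamma+1/2}.$$
Restricting (17) to $\mathcal U$ yields $R(\widehat q_N,p_N)\ge c'r_N^{2(\beta+\gamma)}$ for large $N$, with probability bounded away from zero. Taking expectations completes the proof. ∎
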